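\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\av}{av}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{The step size limit of primal-dual coordinate descent\\ is not determined by quadratic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the primal-dual coordinate descent method PURE-CD, or equivalently the stochastic primal-dual hybrid gradient method, beyond its classical step size condition $\gamma<1$. With one block, the limit is $4/3$ and bilinear problems are the worst ones. With $n\geq2$ blocks, we show that random sampling creates a nonlinear instability. There are step sizes for which the method converges on every quadratic problem but is almost surely unbounded on a conic feasibility problem in a Hilbert space. For monotone inclusions, the same mechanism gives the exact limit: it is $\gamma=1$ for every $n\geq 2$.

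For convex functions, the limit is nevertheless larger than $1$. A Lyapunov function that evaluates conjugate functions at averaged subgradients proves convergence for $\gamma\leq1+1/(5n)$. This settles the case $n=2$, $\gamma=1.1$, which a computer search for Lyapunov functions had left open.
\end{abstract}

\section{Introduction}

Performance estimation \cite{dt} allows a computer to search for Lyapunov functions within a prescribed family \cite{ubtg}. When the search fails, we do not know whether to blame the family or the algorithm. Fercoq \cite{fercoq} met this situation with PURE-CD \cite{purecd}, a primal-dual method that updates one of $n$ primal blocks at random. Its standard step size condition is $\gamma=\max_i n\tau_i\sigma\|M_i\|^2<1$. For $n=2$, his search succeeds at $\gamma=0.9$ and fails at $\gamma=1.1$. He leaves open whether the latter case admits a counter-example or a more general Lyapunov function.

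For $n=1$, the method is the primal-dual hybrid gradient method \cite{cp}. It converges for $\gamma<4/3$, and a bilinear problem shows that this is sharp \cite{ly,bug}. For $n\geq2$ and a dense operator, it is the stochastic method SPDHG of \cite{spdhg}, with primal and dual exchanged. The convergence results that we know of \cite{spdhg,purecd,afc,gde,cdest} do not go beyond $\gamma=1$. A short computation (Proposition~\ref{prop:quad}) shows that quadratic problems allow every
\[
\gamma<\gamma_{\rm quad}(n)=\frac{2n+2}{2n+1}.
\]
Since $\gamma_{\rm quad}(1)=4/3$, it is natural to guess that this is the true limit. We show that this guess is false for every $n\geq2$.

Firstly, we answer the question of \cite{fercoq}. The method converges almost surely on all convex problems when $\gamma\leq1+1/(5n)$ (Theorem~\ref{thm:conv}). The proof compares the current point with exponentially weighted averages of the past. This idea comes from Zames--Falb multipliers \cite{zf,lrp}.

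Secondly, we prove our main result (Theorem~\ref{thm:div}). The iterates can be almost surely unbounded as soon as $\gamma$ exceeds
\begin{equation}\label{eq:gplus}
\gamma_+(n)=\gamma_{\rm quad}(n)\,\frac{2n(n-1)}{2n^2+n+1-\sqrt{8n(n+1)}}<\gamma_{\rm quad}(n).
\end{equation}
We have $\gamma_+(2)\approx1.179$ and $\gamma_+(n)=1+(\sqrt2-1)/n+O(n^{-2})$. A slow rotation of the iterates generates sampling noise. A cone constraint collects the energy of this noise and passes it to slower rotations, with a net gain. Worst cases that are not quadratic are known for the heavy-ball method, where they are cycles \cite{lrp,gdt}. Here the instability is driven by the randomness.

Finally, we show that for monotone inclusions the limit is exactly $\gamma=1$ (Theorem~\ref{thm:mono}). Hence no proof that uses only monotonicity can improve on the classical limit.

Our unbounded examples are infinite-dimensional. In finite dimension, we obtain arbitrarily large amplification with probability arbitrarily close to one. This excludes the dimension-free Lyapunov bounds that performance estimation looks for.

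\section{Notation}

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ and $\mathcal Y$ be separable real Hilbert spaces, with $n\geq2$, and let $p=1/n$. We consider
\[
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\; g(x)+\ip{Mx}{y}-h^*(y),\qquad g(x)=\sum_{i=1}^n g_i(x^i),\quad Mx=\sum_{i=1}^nM_ix^i .
\]
The functions $g_i$ and $h$ are proper, closed and convex, and we assume that a saddle point exists. As in the experiment of \cite{fercoq}, there is no smooth term, there is one dual block, and sampling is uniform. After rescaling the variables, all step sizes equal $1$ and the step size condition reads
\[
n\|M_i\|^2\leq\gamma\quad\text{for all }i.
\]
It implies $\|M\|^2\leq\gamma$. One iteration draws $i$ uniformly, independently of the past, and maps $z=(x,y)$ to $(x^+,y^+)$, where
\begin{equation}\label{eq:algo}
\begin{aligned}
\bar y&=\prox_{h^*}(y+Mx), & x^+&=x+P_i(\bar x-x),\\
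\bar x&=\prox_g(x-M^\top\bar y),\qquad & y^+&=\bar y+nM(x^+-x),
\end{aligned}
\end{equation}
and $P_i$ is the projection on block $i$. We omit the iteration index $k$ when possible, and set
\[
d=\bar x-x,\quad w=\bar y-y,\quad R=\|d\|^2+\|w\|^2,\quad N=n\sum_i\|M_id^i\|^2\leq\gamma\|d\|^2,
\]
\[
\xi=-d-M^\top\bar y\in\partial g(\bar x),\qquad \eta=Mx-w\in\partial h^*(\bar y),\qquad r=y-nMx .
\]
Note that $r^+=r+w=\bar y-nMx$. After translating the variables and adding affine terms to the functions, we may assume that $0$ is a saddle point and that $g,g^*,h,h^*$ are nonnegative and vanish at $0$.

We write $\Delta V$ for the expectation of $V^+-V$ given the past. With $V_0=n\|x\|^2+\|y\|^2$, expanding squares gives $\Delta(n\|x\|^2)=2\ip{\bar x}{d}-\|d\|^2$ and
\begin{align}
\Delta\|y\|^2&=2\ip{\bar y}{w+Md}-\|w\|^2+N,\label{eq:dy}\\
\Delta V_0&=N-R-2\ip{\xi}{\bar x}-2\ip{\eta}{\bar y}\leq(\gamma-1)\|d\|^2-\|w\|^2 .\label{eq:base}
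\end{align}

\begin{lemma}\label{lem:sum}
If $\E\sum_kR_k<\infty$, then $z_k$ almost surely converges weakly to a saddle point. Moreover,
$\mathbb P(\sup_kV_0(z_k)>K)\leq(V_0(z_0)+\gamma\,\E\sum_kR_k)/K$ for all $K>0$.
\end{lemma}
\begin{proof}
The bound follows from \eqref{eq:base} by optional stopping. Almost surely, $d_k$ and $w_k$ tend to $0$. The vector $(-d,-w-Md)$ belongs to the image of $(\bar x,\bar y)$ by the maximal monotone saddle point operator, so all weak cluster points are saddle points. Inequality \eqref{eq:base} holds with any saddle point as the origin. Thus the squared distance to each saddle point is a supermartingale up to summable nonnegative errors. These two properties imply almost sure weak convergence \cite[Proposition 2.3]{combettes}.
\end{proof}

In convergence proofs, we may assume $g(x_0)<\infty$, by restarting at the first time when every block has been drawn.

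\begin{proposition}\label{prop:quad}
If $h^*$ is a continuous convex quadratic function and $\gamma<\gamma_{\rm quad}(n)$, then $z_k$ almost surely converges weakly to a saddle point.
\end{proposition}
\begin{proof}
We have $\eta=C\bar y$ with $C\succeq0$. Let $\Psi=\frac12C(I+nC)^{-1}$ and
\[
V_{\rm q}=g(x)+\tfrac p2(\|y\|^2-\|r\|^2)+\ip{r}{\Psi r}.
\]
We use \eqref{eq:dy}, $\Delta g(x)\leq p\ip{\xi}{d}$ and $r^+=(I-nC)\bar y-nw$ to get
\[
\Delta V_{\rm q}\leq-p\|d\|^2+\tfrac p2N+\|w\|^2+4\ip{\Psi\bar y}{w}-(2n+1)\ip{w}{\Psi w}.
\]
The last two terms sum to at most $\ip{\eta}{\bar y}$. For $0<\theta<1$, the equality in \eqref{eq:base} then gives
\[
\Delta(V_0+\theta V_{\rm q})\leq-\big(1+\theta p-\gamma(1+\theta p/2)\big)\|d\|^2-(1-\theta)\|w\|^2 .
\]
For $\theta$ close to $1$, this is at most a negative multiple of $R$. Finally,
\[
V_0+V_{\rm q}\geq n\|x\|^2+\|y\|^2+\ip{y}{Mx}-\tfrac n2\|Mx\|^2\geq\big(n-\gamma(2n+1)/4\big)\|x\|^2\geq0 .
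\]
Hence $V_0+\theta V_{\rm q}\geq0$, and Lemma~\ref{lem:sum} applies.
\end{proof}

\section{From averaged subgradients to a Lyapunov function}

\begin{theorem}\label{thm:conv}
If $\gamma\leq1+1/(5n)$, then $z_k$ almost surely converges weakly to a saddle point. Moreover,
$\E\sum_kR_k\leq C_n(V_0(z_0)+g(x_0))$, where $C_n$ depends only on $n$.
\end{theorem}

We may take $\gamma=1+p/5$. Let $T$ be the larger root of $T^2-(3n+1)T+n$. Then $n=T(T-1)/(3T-1)$ and $3n+\frac23<T<3n+1$. In this section, we set
\[
\rho=1-\frac1T,\quad A=\frac{3T-2}{(T-1)^2},\quad b=\frac{2T-1}{(T-1)^2},\quad
\alpha=\frac{2T-1}{(T-1)(3T-1)},\quad \chi=\frac{\sqrt{(n-1)(2T-1)}}{3T-1}.
\]
Substitution gives $\alpha<2/(9n-1)$ and
\begin{equation}\label{eq:ids}
\begin{gathered}
A=p(1+\alpha)=b+\frac1{T-1},\qquad nb=\alpha T,\qquad bT=(2b-A)(2T-1)=2+A,\\
\alpha\rho=\frac1T-\frac n{T(T-1)},\qquad \alpha^2\rho^2(1-p)=p\chi^2(1-\rho^2).
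\end{gathered}
\end{equation}

The auxiliary points $\tilde x,\tilde y,\tilde d,\tilde w$ are averages of $x,\bar y,d,w$, updated by the rule $\tilde a^+=\rho\tilde a+a/T$. They start at $\tilde x_0=0$, $\tilde y_0=r_0$, $\tilde d_0=-M^\top r_0$ and $\tilde w_0=0$. The points $\tilde\xi=-\tilde d-M^\top\tilde y$ and $\tilde\eta=M\tilde x-\tilde w$ are then the averages of $\xi$ and $\eta$, started at $0$. We also let $\nu=x-\tilde x-pT\tilde d$. By induction,
\begin{equation}\label{eq:link}
(T-1)\tilde w=y-\tilde y-nM(x-\tilde x),\qquad \nu^+=\rho\nu+P_id-pd .
\end{equation}
We define $V_1=V_f+V_x+V_y$, where
\begin{align*}
V_f&=nA\,g(x)+\alpha T g^*(\tilde\xi)+\alpha\rho T g(\tilde x)+h(\tilde\eta),\\
V_x&=\alpha T\ip{\tilde d}{x}+\frac{\chi}{2(1-p)}\|\nu\|^2,\qquad
V_y=\frac A2\|y\|^2+\Big(b-\frac A2\Big)\|\tilde y\|^2-b\ip{\tilde y}{r}.
\end{align*}

\begin{proposition}\label{prop:V1}
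We have $\Delta V_1\leq-p(1-\chi)\|d\|^2+\frac A2N+\|w\|^2$.
\end{proposition}
\begin{proof}
Let $B_g=g(x)-g(\bar x)+\ip{\xi}{d}\geq0$. Separability, convexity and the Fenchel--Young inequality give
\begin{align*}
n\Delta g(x)&=\ip{\xi}{d}-B_g,\\
T\Delta g^*(\tilde\xi)&\leq g^*(\xi)-g^*(\tilde\xi)\leq B_g+\ip{\xi-\tilde\xi}{x},\\
T\Delta g(\tilde x)&\leq g(x)-g(\tilde x)\leq B_g+\ip{\xi}{x-\tilde x},\\
T\Delta h(\tilde\eta)&\leq h(\eta)-h(\tilde\eta)\leq\ip{\bar y}{\eta-\tilde\eta}.
\end{align*}
Since $A\geq2\alpha$, the total coefficient of $B_g$ is nonpositive. Let $e=(\bar y-\tilde y)/T$. We substitute the expressions of $\xi,\tilde\xi,\eta,\tilde\eta$ and eliminate $\tilde w$ with \eqref{eq:link}. By \eqref{eq:ids}, the terms in $\ip{\bar y}{M(x-\tilde x)}$ cancel. We get $\Delta V_f\leq X+Y$, where
\begin{align*}
X&=-A\|d\|^2-\alpha\ip{d-\tilde d}{x}-\alpha\rho\ip{d}{x-\tilde x},\\
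Y&=-A\ip{\bar y}{Md}-\alpha T\ip{e}{Mx}+\ip{\bar y}{e-w}/(T-1).
\end{align*}
For the primal terms, we have
\[
T\Delta\ip{\tilde d}{x}=\ip{d-\tilde d}{x}+p\ip{\rho T\tilde d+d}{d},\qquad
\Delta\|\nu\|^2=-(1-\rho^2)\|\nu\|^2+p(1-p)\|d\|^2 .
\]
Hence, maximizing over $\nu$ and using \eqref{eq:ids},
\[
X+\Delta V_x=-p\Big(1-\frac\chi2\Big)\|d\|^2-\alpha\rho\ip{d}{\nu}-\frac{\chi(1-\rho^2)}{2(1-p)}\|\nu\|^2\leq-p(1-\chi)\|d\|^2 .
\]
For the dual terms, we use \eqref{eq:dy} together with
\[
\Delta\|\tilde y\|^2=2\ip{\bar y}{e}-(2T-1)\|e\|^2,\qquad
\Delta\ip{\tilde y}{r}=\ip{e}{\bar y-nMx}+\ip{\bar y-Te}{w}.
\]
By \eqref{eq:ids}, all the terms containing $\bar y$ or $Mx$ cancel, and
\[
Y+\Delta V_y=\tfrac A2N+\|w\|^2-(1+\tfrac A2)\|w-e\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Adding \eqref{eq:base} and Proposition~\ref{prop:V1} gives
\[
\Delta(V_0+V_1)\leq-p\Big(\frac3{10}-\chi-\frac\alpha2-\frac{p(1+\alpha)}{10}\Big)\|d\|^2 .
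\]
The parenthesis is positive. For $n=2$, this follows from $\chi<0.185$ and $\alpha<0.114$. For $n\geq3$, we have $\chi^2\leq\frac2{27}(1-p)$ and $\alpha\leq\frac3{13}p$. The subtracted terms then sum to at most $0.273\sqrt{1-p}+0.224p$, which increases on $[0,\frac13]$ and stays below $0.298$ there. Taking a convex combination with \eqref{eq:base}, we find $\theta\in(0,1)$ and $c_n>0$ such that
\begin{equation}\label{eq:lyap}
\Delta(V_0+\theta V_1)\leq-c_nR .
\end{equation}

The function $V_1$ may be negative, so we bound its expectation from below. We have $\alpha T\tilde d=\alpha n(x-\tilde x-\nu)$. Moreover $\chi^2\geq(n-1)/(18n+4)\geq1/40$, so that $\chi/2\geq\alpha n/4$. As $V_f\geq0$ and $b\geq A/2$, it follows that
\[
V_1\geq-\alpha n\|\tilde x\|\|x\|-b\|\tilde y\|\|r\| .
\]
We also have $\|r\|^2\leq(1+n\gamma)V_0$ and $\|\bar y\|^2\leq\|y+Mx\|^2\leq(1+p\gamma)V_0$. Let $m_K=\max_{k\leq K}\E V_0(z_k)$. For $k\leq K$, the triangle and Cauchy--Schwarz inequalities in $L^2$ give
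\[
\E V_{1,k}\geq-\kappa_0m_K-b(1+n\gamma)\sqrt{m_KV_0(z_0)},\qquad \kappa_0=\alpha+b\sqrt{(1+n\gamma)(1+p\gamma)} .
\]
For $n=2$, $b<0.382$ gives $\kappa_0<0.97$. For $n\geq3$, $b\leq3p/4$ gives $\kappa_0<0.7$.

The initial value of $V_1$ is at most a constant times $V_0(z_0)+g(x_0)$. Sum \eqref{eq:lyap} up to an index that attains $m_K$. Since $\kappa_0<1$, this bounds $m_K$ by a constant times $V_0(z_0)+g(x_0)$, uniformly in $K$. Summing \eqref{eq:lyap} up to $K$ now gives the bound on $\E\sum_kR_k$. We conclude with Lemma~\ref{lem:sum}.
\end{proof}

\section{Constructing a divergent problem using a cone constraint}

\begin{theorem}\label{thm:div}
Let $n\geq2$ and $\gamma>\gamma_+(n)$. Consider problems where $g=0$, $h^*$ is the indicator function of a closed convex cone, and $n\|M_i\|^2\leq\gamma$ for all $i$. They admit $0$ as a saddle point.
\begin{enumerate}
\item[(i)] For all $K,\delta>0$, there are such a problem in finite dimension, with a polyhedral cone, and a point $z_0\neq0$ such that $\mathbb P(\sup_kV_0(z_k)\geq KV_0(z_0))\geq1-\delta$.
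\item[(ii)] There are such a problem and a point $z_0$ for which $\sup_k\|z_k\|=\infty$ almost surely.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:sum}, no dimension-free bound on $\E\sum_kR_k$ like that of Theorem~\ref{thm:conv} can hold in this range, whatever the Lyapunov function.

We first find a quadratic problem in which the term $2\ip{\eta}{\bar y}$ of \eqref{eq:base} removes more energy than was initially present. We then couple many copies through a cone. The cone has the same local curvature but satisfies $\ip{\eta}{\bar y}=0$, so this energy is kept.

\subsection{A quadratic module}

Fix $\gamma_0<\min(\gamma,\gamma_{\rm quad}(n))$ and $c>0$. In this section, we set
\[
s^2=\frac{\gamma_0}{n-1},\quad \beta=(2+p)s^2<3,\quad B=c^2+2c+\beta,\quad B'=\frac{1-p}2(2+c+n\beta),\quad \ell=\frac{2B}{B'}-\beta .
\]
With $\varrho=\gamma_0/\gamma_{\rm quad}(n)$, expansion gives
\[
\frac{B'(2c-\ell)}{1+p}=-c^2+\big((2+p)\varrho-2\big)c-\frac{2(n+1)}{n(n-1)}\varrho(1-\varrho).
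\]
We take $c=((2+p)\varrho-2)/2$. The right side becomes a convex quadratic function of $\varrho$, which is negative at $2/(2+p)$ and positive at $1$. Its larger root is the fraction in \eqref{eq:gplus}. This proves $\gamma_+(n)<\gamma_{\rm quad}(n)$. At that root, $\ell=2c>0$. We can therefore fix $\gamma_0$ slightly above $\gamma_+(n)$ so that
\begin{equation}\label{eq:gain}
0<\ell<2c .
\end{equation}

Let $\one=(1,\dots,1)/\sqrt n\in\mathbb R^n$, let $\Pi$ be the projection on $\one^\perp$, and let $(e_i)$ be the canonical basis. A \emph{module} with frequency $\omega$ has a primal variable $u\one+\zeta$ and a dual variable $(v,q)$, where $u,v\in\mathbb R$ and $\zeta,q\in\one^\perp$. Given a curvature $c'$ and an input $f=(f_1,f_2)$, both chosen before $i$ is drawn, it evolves by
\begin{equation}\label{eq:module}
\begin{gathered}
\bar v=v+\omega u+f_2,\qquad \bar q=\frac{q+s\zeta}{1+c'},\qquad a=f_1-\omega\bar v,\qquad d=a\one-s\bar q,\\
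u^+=u+d^i/\sqrt n,\quad v^+=\bar v+\omega\sqrt n\,d^i,\quad \zeta^+=\zeta+d^i\Pi e_i,\quad q^+=\bar q+ns\,d^i\Pi e_i .
\end{gathered}
\end{equation}
For $f=0$, this is \eqref{eq:algo} with $g=0$, $M(u\one+\zeta)=(\omega u,s\zeta)$ and $h^*(v,q)=c'|q|^2/2$. We call $S=(\sqrt n\,u,v)$ the slow state and $\phi=(\zeta,q)$ the fast state. Let $D=|\phi|^2+\omega^2|S|^2$. One step changes the state by $O(\sqrt D+|f|)$.

\begin{lemma}\label{lem:module}
There are $\kappa>1$, $\epsilon_0\in(0,c)$ and $C$ with the following property. For every $\omega\in[0,\epsilon_0]$, there are quadratic forms $Q^\pm=W^\pm(S)+F^\pm(\phi)$, with eigenvalues in $[1/C,C]$ and $W^-\geq\kappa|S|^2$, such that whenever $|c'-c|\leq\epsilon_0$,
\begin{align}
\Delta Q^+&\leq-D+C|f|(|S|+|\phi|+|f|),\label{eq:Qp}\\
\Delta F^+&\leq-|\phi|^2+C(\omega^2|S|^2+|f|^2),\label{eq:Fp}\\
\Delta Q^-&\geq-2(1-\epsilon_0)c'|\bar q|^2-C|f|(|S|+|\phi|+|f|).\label{eq:Qm}
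\end{align}
\end{lemma}
\begin{proof}
Suppose first that $f=0$ and $c'=c$. From \eqref{eq:module}, we compute
\begin{align*}
\Delta(nu^2+v^2)&=-2a^2-\omega^2u^2+(p+\omega^2)|d|^2,\\
\Delta(\omega uv)&=\omega^2u^2-pa^2+\omega^2(ua+p|d|^2),\\
\Delta|\zeta|^2&=-2ps\ip{\zeta}{\bar q}+p(1-p)|d|^2,\\
\Delta(s\ip{\zeta}{q})&=s^2|\zeta|^2-s(c+s^2)\ip{\zeta}{\bar q}-ps^2|\bar q|^2+s^2(1-p)|d|^2,\\
\Delta|q|^2&=-s^2|\zeta|^2+2s(1+c)\ip{\zeta}{\bar q}-(c^2+2c+2s^2)|\bar q|^2+ns^2(1-p)|d|^2 .
\end{align*}
Define
\[
W=nu^2+v^2+\omega uv,\qquad F=|q|^2+s\ip{\zeta}{q}+\tfrac n2(2+c-s^2)|\zeta|^2 .
\]
Both forms are positive definite, because $\omega$ is small and $\beta<2(2+c)$. As $|d|^2=a^2+s^2|\bar q|^2$, we obtain
\begin{equation}\label{eq:WF}
\Delta W=-2a^2+ps^2|\bar q|^2+O(\omega D),\qquad \Delta F=B'a^2-(B-B's^2)|\bar q|^2 .
\end{equation}
Hence $Q=W+2F/B'$ satisfies $\Delta Q=-\ell|\bar q|^2+O(\omega D)$.

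The quantity $D$ is comparable to $|\zeta|^2+|\bar q|^2+\omega^2u^2+a^2$. Let $G=C_0W-\omega uv-s\ip{\zeta}{q}$. For $C_0$ large and $\omega$ small, the identities above and Young's inequality give $\Delta G\leq-c_0D+C|\bar q|^2$ with $c_0>0$.

By \eqref{eq:gain}, we can fix $\kappa_1\in(1,2c/\ell)$. We set
\[
Q^+=\kappa_2(Q+\epsilon G),\qquad Q^-=\kappa_1(Q-\epsilon G),
\]
with $\epsilon$ small and then $\kappa_2$ large. For small $\omega$, these forms have the required bounds. They satisfy \eqref{eq:Qp} and \eqref{eq:Qm} with a margin of at least a positive constant times $D$. Since $\ell>0$ implies $B>B's^2$, we also get $\Delta F^+\leq-2|\phi|^2+Ca^2$.

The conditional mean of $S^+$ does not depend on $c'$. Replacing $c$ by $c'$ therefore changes the drifts by $O(|c'-c|D)$, which the margins absorb if $\epsilon_0$ is small. Finally, the input changes $\Delta Q^\pm$ by $O(|f|(|S|+|\phi|+|f|))$, and it enters $\Delta F^+$ only through $a^2$.
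\end{proof}

\subsection{Coupling the modules}

We take $J$ modules with frequencies $\omega_1\geq\dots\geq\omega_J\geq0$, and one more dual variable $t\in\mathbb R$. Block $i$ consists of the $i$th primal coordinate of every module. We write $\av$ for the average over modules and use the norms
\[
\|x\|^2=\av|x_j|^2,\qquad \|y\|^2=\av(v_j^2+|q_j|^2)+t^2 .
\]
Let $\mu=\sqrt{(\gamma-\gamma_0)/2}$ and define
\[
Mx=\big((\omega_ju_j,s\zeta_j)_j,\ \mu\av u\big),\qquad
\mathcal K=\Big\{y:\ \frac{c\sqrt n}{\mu}\|q\|^2\leq-2t\av v,\ \ \av v\geq0,\ \ t\leq0\Big\}.
\]
Then $n\|M_i\|^2\leq\omega_1^2+\gamma_0+\mu^2\leq\gamma$ if $\omega_1\leq\mu$. The set $\mathcal K$ is a linear preimage of a rotated second-order cone. We take $g=0$ and let $h^*$ be the indicator function of $\mathcal K$.

Write $y+Mx=(v^0,q^0,t^0)$ and suppose that $\|q^0\|<\min(\av v^0,t^0)$. The projection of $(v^0,0,t^0)$ on $\mathcal K$ is $(v^0,0,0)$. By nonexpansiveness, $\bar y=(\bar v,\bar q,\bar t)$ lies within $\|q^0\|$ of this point. In particular, $\av\bar v>0$ and $\lambda=t^0-\bar t>0$, so $\bar y$ is on the smooth part of the boundary of $\mathcal K$. The optimality conditions of the projection show that every module follows \eqref{eq:module}, with the common values
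\begin{equation}\label{eq:proj}
c'=\frac{c\sqrt n\,\lambda}{\mu\av\bar v},\qquad f_1=-\mu\bar t=\frac{\mu H}\lambda,\qquad f_2=\frac H{\av\bar v},
\qquad\text{where } H=\frac{c'}2\|\bar q\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
\emph{Choice of the parameters.} We may assume $K>1$. Fix $\epsilon_1\in(0,\frac12)$ with $c\epsilon_1<\epsilon_0$ and $2\kappa(1-\epsilon_1)^2>\kappa+1$. Fix a rational $m_0\in(0,1)$ with $(\kappa-1)\ln(1/m_0)>4K$. We then take $\epsilon$ small, and then $J\geq\epsilon^{-2}$ large, with $L=(1-m_0)J$ an integer. Below, constants do not depend on $\epsilon$, $J$ or the frequencies.

We start from $S_j=(1,1)$, $\phi_j=0$ and $t=0$, so that $V_0(z_0)=2$. We set $\omega_j=0$ for $j>L$, and these $m_0J$ modules remain identical. The recursion \eqref{eq:module} is linear, with coefficients that are Lipschitz in $\omega$. As long as it holds with $|c'-c|\leq\epsilon_0$ and $|f|\leq1$, we thus have
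\begin{equation}\label{eq:gron}
|S_j-S_J|\leq\omega_jC_1^k\quad\text{at iteration }k,
\end{equation}
for some $C_1\geq2$. We choose the other frequencies and a sequence of times by
\[
k_1=0,\quad \omega_1=\min(\epsilon_0,\mu,1/J),\qquad
k_{l+1}=k_l+\lceil J/\omega_l^2\rceil,\quad \omega_{l+1}=\omega_lC_1^{-k_{l+1}}\quad(1\leq l<L).
\]
In particular, $k_{l+1}\omega_{l+1}^2\leq J^{-2}$.

For the analysis, we say that module $l$ is \emph{released} at time $k_l$. At time $k\leq k_L$, let $l$ be the number of released modules, and set $m=1-l/J\geq m_0$, $\Lambda=v_J$,
\[
U=\frac1J\sum_{j\leq l}Q_j^++\frac1J\sum_{j>l}F_j^+,\qquad
\mathcal D=\av|\phi_j|^2+\frac1J\sum_{j\leq l}\omega_j^2|S_j|^2 .
\]
We have $\omega_l^2U/C\leq\mathcal D\leq CU$. Let $k_*$ be the first time when one of the conditions
\[
\text{(a) } m\Lambda^2\leq K,\qquad \text{(b) } U\leq\epsilon^2,\qquad \text{(c) } |\sqrt n\,u_J-\Lambda|\leq\epsilon_1
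\]
fails, or $k_*=k_L$ if none fails earlier. We shall prove that (a) fails at $k_*$ with high probability.

\emph{The dynamics before $k_*$.} We claim, by induction on $k<k_*$, that $\Lambda\geq1$, that $t=O(\epsilon)$, and that \eqref{eq:proj} applies with $|c'-c|\leq\epsilon_0$ and
\begin{equation}\label{eq:inputs}
f_1=(1+O(\epsilon))\frac H{mu_J},\qquad f_2=(1+O(\epsilon))\frac H{m\Lambda},\qquad H\leq C\mathcal D\leq C\epsilon^2 .
\end{equation}
Indeed, \eqref{eq:gron} gives $|S_j-S_J|\leq\epsilon$ up to and including the release time of module $j$. Together with (a) and (b), this gives
\[
\av v^0=m\Lambda+O(\epsilon),\qquad t^0=\mu mu_J+O(\epsilon),\qquad \|q^0\|=O(\epsilon).
\]
By (c), formula \eqref{eq:proj} applies. It yields $c'=c\sqrt n\,u_J/\Lambda+O(\epsilon)$ and \eqref{eq:inputs}. Next, $\Lambda^+=\Lambda+f_2\geq1$. Finally, $|\bar t|\leq\|q^0\|$ and $\av|d_j|\leq C(\|q^0\|+\omega_1)$. Hence $|t^+|\leq C\epsilon$, with a constant that does not depend on the previous bound on $t$. This proves the claim.

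From now on, $\Delta$ refers to one iteration with $l$ held fixed. We count separately the jump caused by a release.

\emph{Step 1: total dissipation.} We apply \eqref{eq:Qp} to the released modules and \eqref{eq:Fp} to the others. By \eqref{eq:inputs}, for $k<k_*$,
\begin{equation}\label{eq:dU}
\Delta U\leq-\mathcal D+C\epsilon|f|+C\omega_{l+1}^2\leq-\mathcal D/2+C\omega_{l+1}^2 .
\end{equation}
Each release adds at most $C/J$ to $U$. Therefore
\begin{equation}\label{eq:total}
\E\sum_{k<k_*}\mathcal D_k\leq C .
\end{equation}
Let $U_l^{\rm end}$ be the value of $U$ at time $k_{l+1}$, just before the release. As $\mathcal D\geq\omega_l^2U/C$, inequality \eqref{eq:dU} also gives
\begin{equation}\label{eq:end}
\E\big[U_l^{\rm end}\,1_{\{k_*\geq k_{l+1}\}}\big]\leq e^{-J/C}+CJ^{-2}\leq C/J .
\end{equation}

\emph{Step 2: condition (b).} Let $Z=U+1/J$. The bound on the size of one step of \eqref{eq:module} gives
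\begin{equation}\label{eq:var}
(Z^+-Z)^2\leq CZ(\mathcal D+\omega_{l+1}^2).
\end{equation}
For $0<\theta<1$ and $x\geq-1$, we have $(1+x)^{1+\theta}\leq1+(1+\theta)x+\theta x^2$. For a small constant $\theta$, inequalities \eqref{eq:dU} and \eqref{eq:var} thus imply $\Delta Z^{1+\theta}\leq C\omega_{l+1}^2$. A release increases $Z^{1+\theta}$ by at most $(C/J)(U_l^{\rm end}+C/J)^\theta$. By \eqref{eq:end} and Jensen's inequality, $\E Z_{k_*}^{1+\theta}\leq CJ^{-\theta}$. So (b) fails at $k_*$ with probability at most $CJ^{-\theta}\epsilon^{-2-2\theta}$.

\emph{Step 3: condition (c).} We apply \eqref{eq:Fp} to module $J$ and use \eqref{eq:inputs} and \eqref{eq:total}:
\begin{equation}\label{eq:res}
\E\sum_{k<k_*}|\phi_J|^2\leq C\,\E\sum_{k<k_*}|f|^2\leq C\epsilon^2 .
\end{equation}
The quantity $nu_J^2-\Lambda^2$ starts at $0$. By \eqref{eq:module} and \eqref{eq:inputs}, its increment is
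\[
O(\epsilon H+|\phi_J|^2)-2s\sqrt n\,u_J\,\bar q_J^{\,i}.
\]
The last term has conditional mean zero, because $\bar q_J\perp\one$. By \eqref{eq:total} and \eqref{eq:res}, $\E|nu_J^2-\Lambda^2|\leq C\epsilon$ at time $k_*$. Since $\sqrt n\,u_J+\Lambda\geq1$, condition (c) fails at $k_*$ with probability at most $C\epsilon$.

\emph{Step 4: growth.} Consider
\[
\Phi=2m\Lambda^2+\frac1J\sum_{j\leq l}Q_j^- .
\]
Before $k_*$, inequalities \eqref{eq:inputs} and \eqref{eq:Qm} give
\[
\Delta\Phi\geq4H-4(1-\epsilon_0)H-C\epsilon H\geq0 .
\]
The squared increments of $\Phi$ are at most $C\epsilon^2\mathcal D$. By \eqref{eq:total} and Doob's inequality, its martingale part stays above $-1/2$ until $k_*$, with probability at least $1-C\epsilon^2$.

Suppose that this event occurs and that (a), (b), (c) hold up to and including time $k_L$. By the choice of $\epsilon_1$, the release of module $l+1$ increases $\Phi$ by at least
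\[
(\kappa|S_{l+1}|^2-2\Lambda^2)/J\geq(\kappa-1)\Lambda^2/J .
\]
Thus $\Phi$ starts above $2$ and stays above $3/2$. Since $\Phi-2m\Lambda^2\leq CU\leq1/2$, we have $m\Lambda^2\geq1/2$ throughout. The jump above is then at least $(\kappa-1)/(2(J-l))$. At time $k_L$, we obtain
\[
2K+\frac12\geq\Phi\geq\frac32+\frac{\kappa-1}2\sum_{l=1}^{L-1}\frac1{J-l}.
\]
The sum tends to $\ln(1/m_0)$ as $J\to\infty$, which contradicts the choice of $m_0$.

\emph{Conclusion.} For $\epsilon$ small and $J$ large, (a) fails at $k_*$ with probability at least $1-\delta$. In that case, $V_0(z_{k_*})\geq m(\Lambda-\epsilon)^2\geq K/2$. As $K$ is arbitrary, we get the amplification in (i). Only finitely many points $\bar y$ can occur before time $k_L$. Replacing $\mathcal K$ by the polyhedral cone that they generate leaves all these projections unchanged. This proves (i).

For (ii), take the problems of (i) with $K=4^j$ and $\delta=2^{-j}$, for $j\geq1$. The iteration is positively homogeneous, so we can scale the $j$th initial point to have $V_0=2^{-j}$. The Hilbert direct sum of these problems satisfies the same step size condition, and the algorithm acts on each summand separately. Hence $\mathbb P(\sup_kV_0(z_k)\geq2^j)\geq1-2^{-j}$ for all $j$.
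\end{proof}

\section{Exact step size limit for monotone inclusions}

We now replace the proximal operators in \eqref{eq:algo} by the resolvents of maximal monotone operators $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$ and $\mathcal B$. The problem becomes $0\in\mathcal Ax+M^\top y$, $0\in\mathcal By-Mx$, and we assume that it has a solution.

\begin{theorem}\label{thm:mono}
Let $n\geq2$. If $\gamma<1$, the iterates almost surely converge weakly to a solution. If $\gamma=1$, they are almost surely bounded. For every $\gamma>1$, there are a problem and an initial point for which they are almost surely unbounded.
\end{theorem}
\begin{proof}
The first two claims are the classical ones. They follow from \eqref{eq:base} and Lemma~\ref{lem:sum}, which use only monotonicity. For the third, we modify the previous construction so that the slow rotation takes place in the primal space. Fix $c=p$ and $\gamma_0\in(1,\min(\gamma,6/5))$. Define $s,\beta,B,B',\mu$ as before.

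\emph{The problem.} Each module now has a primal variable $x_j=u_j\one+\zeta_j\in\mathbb C^n$ and a dual variable $q_j\in\one^\perp\subset\mathbb C^n$. We view these as real spaces. There is no variable $v_j$. With $\mathrm i^2=-1$, we take
\[
(\mathcal Ax)_j=\mathrm i\omega_jx_j,\qquad Mx=\big((s\zeta_j)_j,\ \mu\operatorname{Re}\av u\big).
\]
The operator $\mathcal A$ is skew and block diagonal. Following the homogenization of Andersen and Ye \cite{ay}, consider the graph made of $(0,0)$ and the pairs
\[
\big((q,-c\|q\|^2/\lambda),\ (cq,\lambda)\big),\qquad\lambda>0 .
\]
The two members of each pair are orthogonal. For two pairs, the inner product of the differences is $c\lambda\lambda'\|q/\lambda-q'/\lambda'\|^2$. So the graph is monotone, and we let $\mathcal B$ be a maximal monotone extension. Its resolvent maps $(q^0,t^0)$ with $t^0>0$ to
\[
\bar q=q^0/(1+c),\qquad\bar t=-2H/\lambda,\qquad\text{where }H=c\|\bar q\|^2/2,\quad\lambda-2H/\lambda=t^0,\quad\lambda>0 .
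\]
The variables $u,\zeta,q$ of a module are updated as in \eqref{eq:module}, with $c'=c$ and
\[
d=\frac{a\one-s\bar q-\mathrm i\omega\zeta}{1+\mathrm i\omega},\qquad a=f-\mathrm i\omega u,\qquad f=\frac{2\mu H}{\lambda} .
\]

\emph{The module.} We set $S=\sqrt n\,u$ and $W=|S|^2$, and we keep the same $F$. For $f=0$, the identities \eqref{eq:WF} become
\[
\Delta W=-(2-p)|a|^2+ps^2|\bar q|^2+O(\omega D),\qquad \Delta F=B'|a|^2-(B-B's^2)|\bar q|^2+O(\omega D).
\]
For $c=p$, we have $B/B'=2/(n-1)$. Thus $Q=W+(2-p)F/B'$ satisfies $\Delta Q=-\ell|\bar q|^2+O(\omega D)$, where now
\[
\ell=\frac{2(2-p-\gamma_0)}{n-1}.
\]
Condition \eqref{eq:gain} is equivalent to $1<\gamma_0<2-p$, which holds. The rest of the proof of Lemma~\ref{lem:module} applies with $G=C_0W-s\ip{\zeta}{q}$.

\emph{The coupling.} We start from $S_j=\sqrt2$ and set $\Lambda=S_J/\sqrt2$, which remains real. We replace condition (c) by $\Lambda\geq1/2$. Before $k_*$, we again have $\lambda=\mu mu_J+O(\epsilon)$, so that $|f|\leq CH$ and
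\[
\Lambda^+=\Lambda+(1+O(\epsilon))\frac H{m\Lambda}-\frac s{\sqrt2}\,\bar q_J^{\,i}.
\]
Steps 1 and 2 and the bound \eqref{eq:res} are unchanged. By \eqref{eq:res}, $\Lambda$ is the sum of a nondecreasing process started at $1$ and a martingale of variance $O(\epsilon^2)$. So (c) fails at $k_*$ with probability $O(\epsilon^2)$.

In Step 4, Jensen's inequality still gives $\Delta(2m\Lambda^2)\geq(4-C\epsilon)H$. By \eqref{eq:res}, the randomness of $\Lambda$ adds $O(\epsilon^2)$ to the variance of the martingale part of $\Phi$. The lower bound on the jumps holds because $|S_{l+1}|\geq\sqrt2\Lambda-\epsilon$. Hence (a) fails with probability at least $1-\delta$, and then $V_0(z_{k_*})\geq m(\sqrt2\Lambda-\epsilon)^2\geq K$.

We conclude with the same direct sum. When an initial point is multiplied by $\varsigma>0$, we replace $\mathcal B$ by $\varsigma\mathcal B(\cdot/\varsigma)$. The direct sum of these operators is maximal monotone, because each graph contains $(0,0)$.
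\end{proof}

\section{Conclusion}

In this paper, we showed that randomization separates three step size limits. For monotone inclusions, the limit is exactly $1$. For convex problems, it lies between $1+1/(5n)$ and $\gamma_+(n)$. For quadratic problems, it is at least $(2n+2)/(2n+1)$, which is strictly larger. In particular, the search of \cite{fercoq} at $\gamma=1.1$ failed although the method converges, while no dimension-free search can succeed at $\gamma=1.18$.

Two questions remain open. The first is the exact limit for convex problems, which for $n=2$ lies between $1.1$ and $1.179$. The second is whether the iterates can diverge on a fixed finite-dimensional convex problem when $\gamma<\gamma_{\rm quad}(n)$. Our construction moves energy to slower and slower rotations, and it needs infinitely many of them to grow without bound.

\end{document}
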